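# CONDOR: Flat HDBSCAN\* Clusters without the Full Dendrogram, with Matching Algebraic Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case cost, in the algebraic computation tree model, of turning a minimum spanning tree (MST) into a flat HDBSCAN\* clustering. The usual route builds a dendrogram, which takes Θ(n log n) work on n points. Let m be the minimum cluster size and k ≤ n/m the number of leaves of the condensed tree. For 0 ≤ ε ≤ 1, we show that finding a clustering whose total stability is within a factor 1+ε of the optimum takes

$$\Theta\big(n+k\log k+n\log\min\{k,1/\varepsilon\}\big)$$

operations. In particular, the exact problem costs Θ(n log k).

The upper bound comes from CONDOR, a deterministic algorithm of polylogarithmic depth that works on any positively weighted tree. The lower bound holds for k ≥ 2 and n ≥ 16m. It covers deterministic and zero-error randomized algorithms, even on Euclidean MSTs in the plane. Its proof also shows that, in this model, approximating the maximum gap of N reals within any constant factor takes Ω(N log N) operations.

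## 1 Introduction

HDBSCAN\* [5] is a standard method for clustering noisy data of varying density. It computes an MST, converts the MST to a single-linkage dendrogram, and selects a flat clustering from the dendrogram. For the last step, it discards all branches with fewer than m points and picks disjoint clusters of maximum total *stability* from what remains.

Sao, Prokopenko and Lebrun-Grandié [17] found that, once the MST is computed on a GPU, the dendrogram dominates the running time on large low-dimensional inputs. Their PANDORA algorithm builds it in parallel with O(n log n) work, and they proved a matching lower bound by a reduction from sorting. Later work refined both bounds [3, 9].

These lower bounds rest on the fact that a dendrogram can encode a permutation. Many users need only the flat clusters. Flat clusters are disjoint subtrees of the MST, so O(n) bits describe them, and the sorting argument does not apply. In this work, we ask how much of the cost of the dendrogram these users have to pay.

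Our starting point is PANDORA's contraction. The α-edges that it retains are exactly the branch points of the condensed tree for m = 2. We generalize this contraction to every m while keeping its work linear. Our algorithm, CONDOR (*condense, then order*), then builds a dendrogram on k−1 edges only. We prove that each term of the remaining cost is necessary.

Our contributions are as follows:

- We find all branch points of the condensed tree, and all its leaf clusters, with O(n) work for every m (Section 3.2).
- We compute a (1+ε)-approximate flat clustering with O(n + k log k + n log min{k, 1/ε}) work and polylogarithmic depth, for 0 ≤ ε ≤ 1 (Theorem 9).
- We prove a matching lower bound for deterministic and zero-error algebraic computation trees, for k ≥ 2 and n ≥ 16m. It holds on planar Euclidean MSTs. The terms n + k log k remain necessary for every constant approximation factor (Theorem 5).
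- We give a criterion for algebraic lower bounds that applies even when the accepted set is connected, as it may be for an approximation algorithm (Lemma 6).

For example, take log n ≤ m ≤ √n. For the exact clustering, the dendrogram route is worst-case optimal in this model, despite the short output. A 1% loss in stability, however, brings the work down to O(n). So does a 1% margin in each of HDBSCAN\*'s selection decisions, with no loss at all (Corollary 10).

## 2 Background

### 2.1 Dendrogram construction

PANDORA takes O(n log n) work. Dean and Mohan [8] give an O(n log ℓ) bound for trees with ℓ leaves. Dhulipala, Dong, Gowda and Gu [9] give a deterministic algorithm with O(n log h) work and polylogarithmic depth, where h is the height of the dendrogram, and a matching lower bound. Berendsohn [3] gives a sequential algorithm that is optimal for every fixed tree.

None of these refinements yields our upper bound. Section 4.1 contains planar inputs with k = 2 whose dendrogram sorts ⌊n/8⌋ arbitrary numbers. Every dendrogram algorithm needs Ω(n log n) steps on that family, while CONDOR finds the exact clustering in O(n).

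### 2.2 Condensation and cluster selection

Discarding small branches is known as runt pruning [18]. The stability objective and the dynamic program that maximizes it are described by Campello et al. [5]. The published algorithms that we know of, including [16] and the recent [4], obtain the condensed tree by processing the whole hierarchy. We know of no earlier superlinear lower bound for obtaining the flat clusters from a given MST.

### 2.3 Parallel primitives

We use a CREW PRAM with real arithmetic, and the tree is given by adjacency lists. Logarithms are base 2. The following take linear work and polylogarithmic depth, deterministically:

- prefix sums and selection [6];
- rooting a forest, numbering it in preorder, and listing it component by component [13];
- bottom-up and top-down recurrences on a tree whose maps come from a family closed under composition [1, 11]. Here the work is counted in operations on the maps and their values.

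We also use range trees with fractional cascading [20]. For an array of W weighted values, such a tree is built by merge sort with O(W log W) work and polylogarithmic depth. In O(log W) time it returns the total weight, and the weighted sum, of the values above a given level in a given subarray.

### 2.4 Algebraic computation trees

Each step of an algebraic computation tree performs +, −, ×, ÷, a square root or a sign test. Real constants are allowed, and each leaf carries an output. We allow a separate tree for each unweighted input tree. A *zero-error randomized* algorithm is a distribution over correct trees, and its cost is its worst-case expected number of steps. CONDOR is an algorithm in this model.

We use Ben-Or's form of the Milnor–Thom bound [2].

**Fact.** A subset of ℝ^p defined by any number of equations and h strict or weak inequalities, all of degree at most 2, has at most 2·3^{p+h−1} connected components.

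Lee and Wu [15] used Ben-Or's method to show that the *exact* maximum gap of N reals needs Ω(N log N) steps.

## 3 CONDOR: flat clusters using tree contraction

CONDOR contracts the MST to k vertices, builds the dendrogram of the contracted tree, and evaluates stabilities by range queries.

> **Algorithm 1: Flat clustering from an MST**
>
> **Require:** tree T, minimum cluster size m, tolerance ε
>
> 1. Compute the threshold τ(v) of every vertex.
> 2. Keep the edges e = uv with τ(u), τ(v) < e. Contract the others to obtain T_m.
> 3. Build the dendrogram of T_m.
> 4. Estimate the stability of each of its non-root nodes within a factor 1+ε.
> 5. Find the best selection for these estimates and label the vertices.

### 3.1 Terminology and notation

**The tree.** Let T = (V, E) have n vertices and positive weights w, and let 2 ≤ m ≤ n. As in [17], ties are broken consistently: we order the edges by weight, then by index, and write e < f for this order. The *level* of e is λ(e) = 1/w(e). The forest of edges up to t is T_{≤t}, and T_{<t} is defined likewise.

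**Splits and seeds.** A component is *large* if it has at least m vertices, and *small* otherwise. The *sides* of e = uv are the components of u and v in T_{<e}. The edge is a *split* if both sides are large. It is a *seed* if both are small and their union is large. Let k be the number of seeds. Seeds create disjoint large sets, so k ≤ n/m.

**Condensed tree.** Insert the edges in increasing order. Each seed or split starts a *cluster* C, the large component that it creates. The cluster absorbs small components until it becomes a side of a split. Call these two edges start(C) and end(C), and call that side the *point set* P(C).

The parent of C is the cluster started by end(C). The cluster that never ends is the root. This binary tree of clusters, with k leaves, is the *condensed tree*.

**Stability.** Let C be a non-root cluster and λ(end(C)) < s < λ(start(C)). Let size_C(s) be the number of vertices in the component containing start(C) in the forest of edges of level above s. The stability of C is

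$$\sigma(C)=\int_{\lambda(\mathrm{end}(C))}^{\lambda(\mathrm{start}(C))}\mathrm{size}_C(s)\,ds .$$

This is the usual sum, over the points, of the range of levels that each point spends in C.

**Flat clusterings.** A *selection* is a set of non-root clusters, none an ancestor of another. Its value is its total stability, and OPT is the largest value. A *ρ-approximate flat clustering* consists of the point sets of a selection of value at least OPT/ρ, given as vertex labels. HDBSCAN\*'s excess-of-mass rule returns an optimal selection.

**Thresholds.** Let d(u,v) be the largest edge on the path from u to v, and let d(v,v) be a symbol below all edges. Then d(u,v) ≤ max{d(u,x), d(x,v)} for every x. The *threshold* τ(v) is the m-th smallest element of the multiset {d(v,u) : u ∈ V}. Equivalently, it is the edge whose insertion makes v's component large. Therefore

$$e=uv\text{ is a split}\iff \tau(u)<e\ \text{ and }\ \tau(v)<e,\tag{1}$$

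and e is a seed exactly when τ(u) = τ(v) = e. For m = 2, τ(v) is the lightest edge at v, and (1) is PANDORA's test for α-edges.

### 3.2 Tree contraction for any minimum cluster size

A separate search from each vertex would cost at least nm. We instead compute thresholds at O(n/m) landmarks, using a tree partition in the style of Frederickson [10].

**Lemma 1.** All thresholds can be computed with O(n) work and polylogarithmic depth, with constants independent of m.

*Proof.*

*Part 1: landmarks.* Root T and number its vertices in preorder from 0. Put q = ⌈m/2⌉. Mark the vertices whose number is divisible by q. Let B consist of the marked vertices and the vertices having at least two child subtrees that contain a marked vertex. Then B contains the root, is closed under lowest common ancestors, and has O(n/m) elements.

Let Q be a component of T−B. At most one landmark has its parent in Q, because two would have their lowest common ancestor in Q. So Q is a rooted subtree with at most one rooted subtree removed. It occupies at most two preorder intervals, and neither contains a marked vertex. Hence |Q| ≤ 2(q−1) < m, and every connected set of m vertices contains a landmark.

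*Part 2: nearest landmarks.* For each non-root b ∈ B, let p(b) be its nearest proper ancestor in B. Call the path from b to p(b) a *link*, and let c(b) be its largest edge. The links are edge-disjoint, and the path between two landmarks is a union of links. Deleting the edges c(b) therefore leaves |B| pieces with one landmark each. Let home(v) be the landmark in v's piece.

We claim that d(v, home(v)) ≤ d(v,b) for every b ∈ B. Let b′ be the first landmark on the path from v to b. If b′ = home(v), the claim is clear. Otherwise b′ and home(v) are the ends of the link through v's component of T−B. The largest edge of this link was deleted, so it is not on the path from v to home(v). It is thus on the path from v to b′, and

$$d(v,\mathrm{home}(v))\le\max\{d(v,b'),\,d(b',\mathrm{home}(v))\}=d(v,b')\le d(v,b).$$

The claim and the ultrametric inequality give

$$d(v,b)=\max\{d(v,\mathrm{home}(v)),\ d(\mathrm{home}(v),b)\}\qquad(b\in B).\tag{2}$$

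A large component containing v contains a landmark, so by the claim it contains home(v). Hence

$$\tau(v)=\max\{d(v,\mathrm{home}(v)),\ \tau(\mathrm{home}(v))\}.\tag{3}$$

All values d(v, home(v)) come from one top-down pass in each piece, rooted at its landmark.

*Part 3: thresholds of landmarks.* For multisets X and Y, let X ⊕ Y consist of the m smallest elements of their union, or all of them if there are fewer. Let c ∨ X replace each x ∈ X by max{c, x}. The operation ⊕ is associative and commutative, and ∨ distributes over it.

Let Own(b) hold the m smallest values d(v,b) with home(v) = b. Selection finds all these multisets with O(n) work. On the tree defined by p, set Up(root) = ∅ and

$$\mathrm{Down}(b)=\mathrm{Own}(b)\oplus\bigoplus_{p(b')=b}\big(c(b')\vee \mathrm{Down}(b')\big),$$

$$\mathrm{Up}(b)=c(b)\vee\Big(\mathrm{Up}(p(b))\oplus \mathrm{Own}(p(b))\oplus\bigoplus_{b'\text{ sibling of }b}\big(c(b')\vee \mathrm{Down}(b')\big)\Big).$$

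By (2), Down(b) holds the m smallest values d(v,b) for which home(v) is in the subtree of b. Likewise, Up(b) holds the m smallest of the others. So τ(b) is the largest element of Down(b) ⊕ Up(b).

With prefix and suffix sums over siblings, the recurrences take O(|B|) operations. Each operation takes O(m) work by selection, for a total of O(n). The maps X ↦ Y ⊕ (c ∨ X) are closed under composition, so the depth is polylogarithmic. Equation (3) gives the remaining thresholds. ∎

### 3.3 Efficient stability estimation

Section 3.4 will show that each stability is the answer to a query of the following form. Given an array μ_1, …, μ_n, an interval I of indices and levels x ≤ y, compute

$$S(I,x,y)=\int_x^y\#\{i\in I:\mu_i>s\}\,ds .$$

This equals F(x) − F(y), where F(x) is the sum of μ_i − x over the i ∈ I with μ_i > x. A range tree therefore answers the query, also when the entries have multiplicities.

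A range tree on the whole array would sort it. To avoid this, we use an offline version of biased quantile summaries [7].

**Lemma 2.** Let 0 < ε ≤ 1. With O(W log(2/ε)) work and polylogarithmic depth, W values can be replaced by min{W, O(ε⁻¹ log 2W)} values with multiplicities. For every s, the number M of original values above s and the number M′ of new values above s satisfy M′ ≤ M ≤ (1+ε)M′.

*Proof.* Rank the values from the largest, and let layer j consist of the ranks in [2^j, 2^{j+1}). Repeated selection separates the layers with O(W) work. Split each layer into groups by ⌈log(1/ε)⌉ rounds of halving at the median, stopping at singletons. Replace each group by its minimum, with the size of the group as multiplicity.

Then M′ counts the elements of the groups lying entirely above s. At most one group lies partly above s. If it is in layer j, its size is between 2 and ε2^j, and all earlier layers are counted. So M − M′ ≤ ε2^j − 1 ≤ ε(2^j − 1) ≤ εM′. ∎

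**Lemma 3.** Let 2 ≤ k ≤ n. A batch of at most 2k queries can be answered with polylogarithmic depth

(a) exactly, with O(n log k) work;

(b) by values in [S/(1+ε), S], with O(n log(2/ε) + k log k) work, for 0 < ε ≤ 1.

*Proof.* (a) Cut the array into ⌈n/k⌉ blocks of at most k entries. Build a range tree for each block, ask every query in every block, and add the answers.

(b) Put ℓ = ⌈log n⌉. Cut the array into *short blocks* of ℓ entries, and group these into *long blocks* of ⌈ℓ/ε⌉ short blocks. Summarize every complete block of each kind by Lemma 2. This takes O(n log(2/ε)) work.

Build one range tree on the concatenated summaries of the long blocks. There are at most εn/ℓ² such summaries, each of size O(ℓ/ε). The tree thus has O(n/ℓ) entries and costs O(n).

Inside each long block, including a final incomplete one, build a range tree on the concatenated summaries of its short blocks. Each of these trees has O(ℓ²/ε) entries. Together they have

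$$W\le\min\Big\{n,\ O\Big(\frac{n\log 2\ell}{\varepsilon\ell}\Big)\Big\}$$

entries, so they cost O(W log(2ℓ/ε)). If 1/ε ≥ √ℓ, this is O(n log(2/ε)). Otherwise it is O(n log²(2ℓ)/√ℓ) = O(n).

Any interval splits into one run of complete long blocks, at most two runs of complete short blocks inside a long block, and at most two fragments of short blocks. We query the runs and scan the fragments, in O(log n) time. Integrating the guarantee of Lemma 2 gives the accuracy. Finally, k log n = k log k + k log(n/k) ≤ k log k + n. ∎

### 3.4 Correctness of the CONDOR algorithm

Call the components of T with its splits deleted *basins*. By (1), the tree T_m has the basins as vertices and the splits as edges.

**Theorem 4.** Each basin contains exactly one seed, and the dendrogram of T_m is the condensed tree. For a non-root cluster C, let V_C be the union of the basins at or below C. Then

$$\mathrm{size}_C(s)=\#\{v\in V_C:\lambda(\tau(v))>s\},\qquad P(C)=\{v\in V_C:\tau(v)<\mathrm{end}(C)\}.\tag{4}$$

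*Proof.* We first show, by induction on τ(v), that v is joined to a seed by non-split edges, where these edges and the seed are all at most τ(v). Let τ(v) = e = xy, with v on the side of x. This side is small, so neither e nor any edge inside it is a split. If the side of y is small, then e is a seed. Otherwise τ(y) < e, and we apply the induction hypothesis to y.

Thus every basin contains a seed. The number of large components rises by one at each seed, falls by one at each split, and is otherwise unchanged. It goes from 0 to 1, so there are k−1 splits and k basins. Each basin therefore has exactly one seed.

Fix an edge t and call v *active* if τ(v) ≤ t. The active vertices are those in large components of T_{≤t}. The active vertices of a basin are connected in T_{≤t} through its seed, and both ends of every split up to t are active. Hence two active vertices are connected in T_{≤t} exactly when their basins are connected in (T_m)_{≤t}.

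Each split therefore merges corresponding components of T and T_m, which identifies the two hierarchies. For start(C) ≤ t < end(C), the component of C consists of the active vertices of V_C. This gives (4). ∎

List the vertices basin by basin, in the left-to-right order of the leaves of the condensed tree, and put μ_v = λ(τ(v)). Each V_C is then an interval, and by (4),

$$\sigma(C)=S\big(V_C,\ \lambda(\mathrm{end}(C)),\ \lambda(\mathrm{start}(C))\big).$$

Step 5 uses the dynamic program of [5]. Put val(C) = σ(C) at a leaf. At a non-root cluster with children C′ and C″, put

$$\mathrm{val}(C)=\max\{\sigma(C),\ \mathrm{val}(C')+\mathrm{val}(C'')\}.\tag{5}$$

The topmost non-root clusters with val(C) = σ(C) form an optimal selection.

Suppose we run (5) on estimates in [σ/(1+ε), σ]. The true value of the chosen selection is at least its estimated value. This is at least the estimated value of an optimal selection, and hence at least OPT/(1+ε). Equation (4) supplies the labels.

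## 4 Asymptotic work analysis

We first prove the lower bound and then show that CONDOR attains it. Throughout, 1/0 = ∞.

### 4.1 Asymptotic lower bounds for flat clustering

**Theorem 5.** Let m ≥ 2, n ≥ 16m and 2 ≤ k ≤ n/m. Consider Euclidean MSTs of n points in the plane whose condensed tree has at most k leaves. The input includes the coordinates. Every deterministic or zero-error randomized algebraic computation tree algorithm needs, in the worst case,

(a) Ω_ρ(n + k log k) steps to find a ρ-approximate flat clustering, for each fixed ρ ≥ 1;

(b) Ω(n + k log k + n log min{k, 1/ε}) steps to find a (1+ε)-approximate one, for 0 ≤ ε ≤ 1, with an absolute constant.

For minPts = 2, the default in [17], with a point counted as its own neighbor, the mutual reachability distance is the Euclidean distance. So these trees are HDBSCAN\* inputs.

#### 4.1.1 A criterion for approximation problems

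Ben-Or's method counts the components of the accepted set. An approximation algorithm may accept a connected set, because its slack can let the inputs move one at a time. We recover many components by intersecting with a neighborhood of a random affine subspace. The fact that a random subspace avoids a sufficiently small set goes back to Kashin [14] and Gordon [12], and we use the usual net argument for it.

Below, g is a standard Gaussian vector in ℝ^N, and distances are Euclidean.

**Lemma 6.** For all δ, c ∈ (0,1] there are β, β′ > 0 with the following property. Let 1 ≤ K ≤ N+1 be an integer, and let Z ⊆ {0,…,K}^N have at least (K/8)^N elements. Suppose that a tree of depth t accepts a set A ⊇ Z, and that

$$\Pr\big[\mathrm{dist}(z+g,A)\le\delta\sqrt N\big]\le e^{-cN}\qquad\text{for every }z\in Z.$$

Then t ≥ βN log K − β′N.

*Proof.* Since K ≤ N+1, we may assume that N is large by increasing β′. Put

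$$\eta=\delta/8,\qquad D=\Big\lfloor N\min\Big\{\frac1{16},\ \frac{c}{2\ln(3/\eta)}\Big\}\Big\rfloor .$$

*Part 1: the subspace.* The unit sphere of ℝ^D has an η-net with at most (3/η)^D ≤ e^{cN/2} points [19]. Let G be an N×D matrix of independent standard Gaussians. For each unit vector u, the vector Gu is distributed as g.

Call z ∈ Z *good* if dist(z+Gu, A) > δ√N for every u in the net. Each z fails to be good with probability at most e^{−cN/2} ≤ 1/8. By Markov's inequality, at least half of Z is good with probability at least 3/4.

The matrix G has rank D almost surely, and Pr[‖G‖ > √N + √D + s] ≤ 2e^{−s²/2} [19]. So we can fix a G of rank D, with ‖G‖ ≤ 2√N, for which at least half of Z is good. For good z and *every* unit vector u,

$$\mathrm{dist}(z+Gu,A)>(\delta-2\eta)\sqrt N=\tfrac34\delta\sqrt N.\tag{6}$$

*Part 2: the neighborhood.* Let Π be the orthogonal projection onto the orthogonal complement of the range of G. The set ΠZ lies in a ball of radius K√N in dimension N−D. By the standard volume bound, this ball is covered by (9K/δ)^{N−D} balls of radius δ√N/4. Hence some set

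$$Y=\{x:\ |\Pi x-y_0|\le\delta\sqrt N/4\}$$

contains at least ½(K/8)^N (δ/(9K))^{N−D} ≥ ½K^D(δ/72)^N good points.

*Part 3: many components.* Let z ∈ Y be good. For x ∈ Y, write x − z = Gu(x) + Π(x−z). The function u is continuous, u(z) = 0, and |Π(x−z)| ≤ δ√N/2. By (6), no x ∈ A∩Y has |u(x)| = 1.

Thus |u| < 1 on the component of A∩Y containing z, and this component lies within distance 3√N of z. It contains at most 15^N integer points, because the unit cubes around them lie in a ball of radius 3.5√N. So A∩Y has at least ½K^D(δ/1080)^N components.

*Part 4: few components.* The tree has at most 3^t leaves. Fix an accepting leaf, and introduce a variable for each value computed on the way to it. The inputs in Y that reach this leaf are the projection of a set defined by constraints of degree at most 2. There are at most N+t variables and at most t+1 inequalities, one of which defines Y.

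By the Fact, A∩Y has at most 2·3^{N+3t} components. Comparing the two counts gives 3t log 3 ≥ D log K − O_δ(N). ∎

We apply the criterion to two problems. Put φ(x) = Σ_i dist(x_i, ℤ) and ν = E[dist(g_1, ℤ)] > 0.

**Lemma 7.**

(a) *Gaps.* Fix an integer L ≥ 1 and let K = N+1. Suppose that a tree accepts at least half of the permutations of (1,…,N). Suppose also that every accepted x has a coordinate in each closed subinterval of [0,K] of length L. Then its depth is at least Ω_L(N log N) − O_L(N).

(b) *Near-integrality.* Let 1 ≤ K ≤ N. Suppose that a tree accepts at least (K/8)^N points of {0,…,K}^N, and that every accepted x has φ(x) ≤ νN/4. Then its depth is at least Ω(N log K) − O(N).

*Proof.* (a) Assume that N is large. Let Z consist of the accepted permutations, so |Z| ≥ N!/2 ≥ (K/8)^N. Take M = ⌊K/(L+2)⌋ disjoint half-open subintervals of [0,K], each with integer ends and length L+2. For z ∈ Z, each of them contains no coordinate of z+g with probability at least

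$$p=\prod_{i\in\mathbb Z}\big(1-\Pr[i+g_1\in(0,L+2]]\big).$$

Every factor is positive, and the subtracted probabilities sum to L+2. Hence p > 0.

Let F be the number of empty intervals. Changing one g_i changes F by at most 1. McDiarmid's inequality gives Pr[F ≤ pM/2] ≤ exp(−p²M²/(2N)).

An accepted x has a coordinate x_i in the middle part, of length L, of each empty interval. That coordinate differs from z_i+g_i by at least 1, and different intervals use different coordinates. So dist(z+g, A) ≥ √F. Since M = Ω_L(N), Lemma 6 applies.

(b) For an integer vector z, φ(z+g) is a sum of N independent variables in [0,½], each of mean ν. By Hoeffding's inequality, it exceeds νN/2 except with probability at most e^{−2ν²N}. The function φ is √N-Lipschitz, so in that event dist(z+g, A) > (ν/4)√N. Apply Lemma 6. ∎

**Corollary 8.** For each fixed ρ ≥ 1, an algebraic computation tree that approximates the maximum gap of N reals within a factor ρ has depth Ω_ρ(N log N).

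*Proof.* Let K = N−1. Reject x ∈ ℝ^{N−2} if it lies outside [0,K]^{N−2}. Otherwise run the algorithm on 0, K and the coordinates of x, and accept if its estimate is at most ρ. All permutations of (1,…,N−2) are accepted, and accepted inputs have maximum gap at most ρ². Apply Lemma 7(a) with L > ρ². ∎

#### 4.1.2 Planar combs

**Construction.** A comb has r ≥ 1 *long teeth* of m points each and r′ *short teeth* of one point each, where rm ≤ n/8 and r′ ≤ n/8. The other n₀ ≥ 3n/4 points form the *backbone* (0,0), (½,0), (1,0), ….

The teeth rise vertically from every third backbone point. There is room for them because 3(r+r′) ≤ 9n/16. The lowest edge of a tooth is its *stem*, and its level lies in [¾, 2]. In long tooth j, the other m−1 edges have the level of the stem plus some θ_j > 0.

We number the backbone edges first, from left to right. The edges inside the teeth come next, and the stems come last.

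**The comb is the Euclidean MST.** We check that each nonadjacent pair of points is farther apart than the longest edge on its tree path.

- This is clear for two backbone points, and for two points on one vertical line.
- A tooth point at height y is farther than y from every backbone point except its base, and the edges on the path have length at most y.
- Points of different teeth are at distance at least 3/2, while all edges have length at most 4/3.

**Its clusters.** The backbone forms before any stem is inserted, and each long tooth forms before its own stem. So there are r+1 seeds, and the splits are the long stems. The full dendrogram lists all stems in sorted order; with r = 1, this is the example promised in Section 2.1.

Index the long teeth in decreasing order of their stems. Let y_1 ≤ … ≤ y_r be the levels of these stems, and put y_{r+1} = 2. Long tooth j is a cluster of stability mθ_j. The other non-root clusters are nested *trunks* C_1, …, C_r, where C_j contains the backbone and the long teeth after j. Their stabilities are

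$$\sigma(C_j)=\int_{y_j}^{y_{j+1}}\Big(n_0+m(r-j)+\#\{\text{short stems of level}>s\}\Big)\,ds.\tag{7}$$

A selection contains at most one trunk, and C_j is compatible with exactly the long teeth 1, …, j. Hence

$$\mathrm{OPT}=\max_{1\le j\le r}\big(\sigma(C_j)+m(\theta_1+\dots+\theta_j)\big).\tag{8}$$

**Evaluating an output.** The point set of a selected trunk C_j shows which long teeth it contains. Then y_j is the largest level of a long stem outside it. Likewise, y_{j+1} is the smallest level of a long stem inside it, or 2 if there is none. So (7) can be evaluated in O(n) steps.

The weights and coordinates of a comb can also be computed from its levels in O(n) steps. With O(n) extra steps, a ρ-approximation algorithm therefore turns the levels into a number U with OPT/ρ ≤ U ≤ OPT.

#### 4.1.3 Proof of Theorem 5

Let t be the worst-case expected cost of the algorithm. For any finite set of instances on one comb topology, some tree in its distribution has average cost at most t. That tree finishes within 2t steps on at least half of the instances. In Parts 2 and 3 we fix such a tree and reject whenever it runs longer. Both reductions then have depth 2t + O(n).

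*Part 1: t = Ω(n).* Take one long tooth, with y_1 = 1 and mθ_1 = 1/ρ. Take ⌊n/8⌋ short teeth of level 3/2. Since σ(C_1) > 1, every ρ-approximate selection contains C_1, and P(C_1) contains all short teeth.

Suppose that the computation reads neither the weight nor the height of some short tooth. Lower the level of that tooth to ¾. The output does not change, but the tooth now belongs to no non-root cluster. So every short tooth must be read.

*Part 2: 2t + O(n) ≥ Ω_ρ(k log k) − O_ρ(k).* We may assume that k ≥ 16. Put r = K = ⌊k/8⌋ and N = K−1, and use no short teeth. Reject any x outside [0,K]^N. Otherwise give the long stems the levels 1 and 1+x_i/K, and put every θ_j = 1/K.

Let gap(x) be the maximum gap of {0, K, x_1, …, x_N}. A trunk has between 3n/4 and n points, so (7) and (8) give

$$\frac{3n}{4K}\,\mathrm{gap}(x)\ \le\ \mathrm{OPT}\ \le\ \frac nK\,\mathrm{gap}(x)+\frac n{8K}.$$

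Accept if U ≤ 2n/K. Every permutation of (1,…,N) has gap 1 and passes this test. Every accepted x has OPT ≤ 2ρn/K, so gap(x) < 3ρ. Apply Lemma 7(a) with L = ⌈3ρ⌉.

*Part 3: 2t + O(n) ≥ Ω(n log min{k, 1/ε}) − O(n).* Put

$$N=\lfloor n/8\rfloor\ge n/16,\qquad K=\Big\lfloor\min\Big\{\frac k{16},\ \frac{\nu}{256\,\varepsilon}\Big\}\Big\rfloor\le N .$$

We may assume that K ≥ 2, since otherwise min{k, 1/ε} is bounded by a constant. Take r = 2K long teeth with the fixed levels y_j = 1 + (j−1)/(2K). Reject any x outside [0,K]^N. Otherwise add N short teeth with levels 1+x_i/K.

Define

$$H_j(x)=\sum_{i=1}^N\mathrm{length}\Big(\Big[\tfrac{j-1}2,\tfrac j2\Big]\cap[0,x_i]\Big)\qquad(1\le j\le 2K).$$

The function dist(·, ℤ) has slopes +1 and −1 on alternate half-unit intervals. Therefore

$$\sum_jH_j(x)=\sum_ix_i,\qquad \sum_j(-1)^{j+1}H_j(x)=\varphi(x).\tag{9}$$

By (7),

$$\sigma(C_j)=\frac{n_0+m(r-j)}{2K}+\frac{H_j(x)}K .$$

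Under permutations of the coordinates, {0,…,K}^N has at most $\binom{N+K}{K}\le4^N$ orbits. Let Z₀ be a largest orbit, so |Z₀| ≥ (K/4)^N, and fix z ∈ Z₀.

The stability of C_j has one value σ_j on all of Z₀. These values decrease strictly with j, and σ_1 ≤ n/(2K). Define positive constants θ_j by

$$m\theta_1=n/K-\sigma_1,\qquad m\theta_j=\sigma_{j-1}-\sigma_j\quad(j\ge2).$$

This makes all 2K candidates in (8) tie on Z₀. For general x, put Δ_j = H_j(x) − H_j(z). Then (8) becomes

$$\mathrm{OPT}=\big(n+\max_j\Delta_j\big)/K .$$

Accept if Σx_i = Σz_i and U ≤ n/K. Every point of Z₀ passes this test. After the truncation, at least |Z₀|/2 ≥ (K/8)^N of them are accepted.

Now let x be accepted. Then OPT ≤ (1+ε)n/K, so every Δ_j is at most εn. The Δ_j sum to zero by the first identity in (9). Since φ(z) = 0, the second identity gives

$$\varphi(x)\le\sum_j|\Delta_j|=2\sum_j\max\{\Delta_j,0\}\le4K\varepsilon n\le\nu N/4 .$$

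Lemma 7(b) applies, and log K ≥ log min{k, 1/ε} − O(1).

All the combs used have at most k seeds and satisfy rm ≤ n/8. Part 1 absorbs the linear terms in Parts 2 and 3. Parts 1 and 2 thus give (a). With ρ = 2, they combine with Part 3 to give (b). ∎

### 4.2 Asymptotic work complexity for CONDOR

**Theorem 9.** For every tree with positive weights and every 2 ≤ m ≤ n, the following can be computed deterministically with polylogarithmic depth:

(a) the splits, the seeds and the point sets of the non-root leaf clusters, with O(n) work;

(b) the condensed tree, with the edges that start and end each cluster, with O(n + k log k) work;

(c) a (1+ε)-approximate flat clustering, for 0 ≤ ε ≤ 1, with O(n + k log k + n log min{k, 1/ε}) work.

*Proof.*

*Cost of contraction.* Lemma 1 and the tests of Section 3.1 give the splits, seeds and basins with O(n) work. If k = 1, there is no non-root cluster and we stop. Otherwise a leaf cluster ends at the smallest split incident to its basin, and (4) gives its point set. This proves (a).

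*Cost of the contracted dendrogram.* The tree T_m has k vertices. The algorithm of [9] builds its dendrogram with O(k log k) work and polylogarithmic depth. Theorem 4 gives (b).

*Cost of the stabilities.* We use Lemma 3(a) if ε ≤ 1/k, and Lemma 3(b) otherwise.

*Cost of selection.* The maps x ↦ max{a, x+b} are closed under composition. So (5) takes O(k) work and polylogarithmic depth. A top-down pass finds the selected cluster at or above each basin, and (4) labels the vertices with O(n) work. This proves (c). ∎

The hard inputs in Part 3 above have nearly tied decisions. Without such decisions, the exact answer is cheaper. Say that an input has *margin* γ ∈ (0,1] if, in every instance of (5), one argument of the maximum exceeds 1+γ times the other.

**Corollary 10.** On an input with margin γ, an optimal flat clustering can be computed with O(n + k log k + n log min{k, 1/γ}) work and polylogarithmic depth, without knowing γ.

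*Proof.* In a run with tolerance ε, each argument in (5) is underestimated by a factor of at most 1+ε. If one estimate exceeds 1+ε times the other, the decision is therefore certified to be correct. All decisions are certified once ε ≤ γ/3, because then (1+ε)² ≤ 1+γ.

Try ε = 2^{−p} for p = p₀, 2p₀, 4p₀, …, where p₀ = ⌈1 + (k log k)/n⌉. Stop when all decisions are certified, or finish with the exact algorithm once p > log k. Each round costs O(np), so the last round dominates. In that round, p ≤ max{p₀, 2 log min{k, 3/γ}}. ∎

## 5 Conclusion

We gave matching worst-case bounds, for k ≥ 2 and n ≥ 16m, for extracting flat HDBSCAN\* clusters from an MST in the algebraic computation tree model. For the exact clustering, the n log n cost of the dendrogram can be replaced by n log k, and by nothing asymptotically smaller. For any fixed approximation factor above 1, the cost is Θ(n + k log k).

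Our results are theoretical. We have not implemented CONDOR, and it uses Euler tours, which [17] found expensive on GPUs. The lower bounds do not cover bounded-error algorithms or machines with a floor operation. Determining the cost in those models remains open.
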